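# A short proof of practical stability in transient average constrained economic MPC without terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenfelder, Köhler and Allgöwer studied economic model predictive control (MPC) with transient average constraints and no terminal constraints. Under six assumptions, their main theorem asserts practical asymptotic stability and exhibits a practical Lyapunov function. We give a short, self-contained proof. For stability we need only the first four assumptions: compactness and continuity, strict dissipativity, asymptotic controllability and local controllability. With the other two, the Lyapunov inequalities follow in a few lines, provided that one constant in the sixth is read as the original proof uses it. An example shows that with the constant as printed, the Lyapunov decrease can fail.

## 1. Introduction

*Motivation:* A transient average constraint bounds the mean of an output over every window of $T$ consecutive steps. Such a constraint gives the MPC problem a memory. It also changes the usual stability analysis, because the original and the rotated cost no longer differ by a telescoping sum. We show that little extra work is needed if the two costs are compared only at multiples of $T$.

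*Related work:* Strict dissipativity was used for the stability of economic MPC by Angeli et al. (2012). Without terminal constraints, Grüne (2013) derived performance bounds by inserting a step where the optimal trajectory is near the steady-state. Grüne and Stieler (2014) obtained practical stability by comparing the original and the rotated value function. We use both ideas.

Transient average constraints are due to Müller et al. (2014), who imposed terminal conditions. Rosenfelder, Köhler and Allgöwer (2020), cited below as [RKA], removed these conditions. Theirs is the only proof of this result that we know, and the setting and the Lyapunov function $W$ below are theirs. The construction of $W$ builds on Ahmadi and Parrilo (2008).

The sum of the original value function and the storage function, which we also use, appears for instance in Schwenkel et al. (2022, Thm. 8). Deducing stability from summed bounds is in the spirit of Teel et al. (2010).

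*Contribution:* We prove the main theorem [RKA, Thm. 4], with the constant discussed below corrected, and obtain the performance bounds [RKA, Thm. 3] on the way. There are three simplifications.

1. One pigeonhole argument on blocks replaces the intersections of turnpike sets of shifted trajectories.
2. Trajectories are modified only inside such a block. This removes the need for the lemma that optimal trajectories starting near the steady-state stay near it, and for the continuity theorem built on it.
3. Stability follows directly from a performance bound. Neither input-to-state stability nor a Lyapunov theorem is used.

As a result, stability holds under Assumptions 1–4 alone. Assumptions 5 and 6 are needed for the inequalities for $W$. In Assumption 6, the proof in [RKA] uses the Lipschitz constant of the output as a constant for $\omega$-th powers. We make this requirement explicit and show that the decrease of $W$ is false without it.

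*Outline:* Section 2 describes the setting. Sections 3 and 4 contain one lemma each, and Section 5 turns them into performance bounds. The main theorem is proved in Section 6. Section 7 gives the counterexample, and Section 8 concludes.

*Notation:* $\mathbb I_{[a,b]}$ is the set of integers in $[a,b]$, and $\|\cdot\|$ is the Euclidean norm. For a matrix $H$ with columns $H_i$, we write $\|H\|_1=\max_i\|H_i\|_1$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, and $\mathcal L_{\mathbb N}$ consists of the nonincreasing sequences with limit zero. A function $\beta\in\mathcal{KL}$ belongs to $\mathcal{KLS}$ if $\sum_{k\ge0}\beta(\cdot,k)$ is finite and of class $\mathcal K$.

## 2. Preliminaries and problem setup

*Problem setup:* Fix $T\ge2$. The system is $x_{k+1}=f(z_k)$, where $z_k=(x_k,u_k)\in\mathbb Z\subseteq\mathbb X\times\mathbb U\subseteq\mathbb R^n\times\mathbb R^m$. It has a stage cost $\ell$ and an output $h$.

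**Assumption 1.** $\mathbb Z$ is compact, $f:\mathbb Z\to\mathbb X$ and $\ell:\mathbb Z\to\mathbb R$ are continuous, and $h:\mathbb Z\to\mathbb R^p$ has Lipschitz constant $L_h>0$.

The last $T-1$ outputs are stored in a matrix $H(k)$, with update
$$H(k+1)=[H_2(k),\dots,H_{T-1}(k),h(z_k)].$$
Let $\mathbb H$ be the set of $p\times(T-1)$ matrices whose columns lie in the smallest box containing $h(\mathbb Z)$. The extended state is $\chi_k=(x_k,H(k))\in\mathcal S:=\mathbb X\times\mathbb H$.

A *trajectory* of length $K$ from $\chi_0\in\mathcal S$ is a solution $\mathbf z=(z_0,\dots,z_{K-1})$ of these dynamics with
$$z_j\in\mathbb Z,\qquad \sum_{i=1}^{T-1}H_i(j)+h(z_j)\le0\qquad(0\le j<K).\tag{1}$$
The second condition is the transient average constraint. Since (1) involves only $(\chi_j,u_j)$, trajectories can be cut, and they can be concatenated at a common extended state.

Put $J_k(\mathbf z)=\sum_{j<k}\ell(z_j)$, and let $J_N^*(\chi)$ be the minimum of $J_N$ over the trajectories of length $N$ from $\chi$. It is attained by compactness, and feasibility is part of Assumption 3 below. Minimizers are called *optimal*. We fix one for each $N$ and $\chi$, and the MPC feedback $\mu_N(\chi)$ is its first input. The resulting successor state is $\chi^+$. Closed-loop solutions satisfy (1), so they are trajectories too.

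*Definitions:* Let $(x_s,u_s)$ minimize $\ell$ over the steady-states in $\mathbb Z$ with $h\le0$. We shift the coordinates and the cost so that $(x_s,u_s)=0$ and $\ell(0)=0$. Write
$$h_s=h(0),\quad H^s=[h_s,\dots,h_s],\quad \chi_s=(0,H^s),\quad |\chi|=\|x\|+\|H-H^s\|_1.$$

**Assumption 2.** There are a bounded continuous $\lambda:\mathbb X\to\mathbb R$ with $\lambda(0)=0$, a vector $\bar\lambda\in\mathbb R^p_{\ge0}$ and $\rho\in\mathcal K_\infty$ such that, on $\mathbb Z$,
$$\tilde\ell(z):=\ell(z)+\lambda(x)-\lambda(f(z))+\bar\lambda^\top h(z)\ \ge\ \rho(\|z\|).$$

Since $0\le\tilde\ell(0)=\bar\lambda^\top h_s\le0$, we have $\tilde\ell(0)=0$. Define $\tilde J_k$ and $\tilde J_N^*$ as above, with the rotated cost $\tilde\ell$ in place of $\ell$. Then
$$\tilde J_k(\mathbf z)=J_k(\mathbf z)+\lambda(x_0)-\lambda(x_k)+G_k(\mathbf z),\qquad G_k(\mathbf z):=\sum_{j<k}\bar\lambda^\top h(z_j).\tag{2}$$
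Splitting the last sum into windows of length $T$ and using (1) gives
$$G_k(\mathbf z)\le0\quad\text{whenever $T$ divides $k$.}\tag{3}$$

## 3. Turnpike properties

This section shows that any two trajectories of bounded rotated cost are near the steady-state on a common block of times.

**Assumption 3.** There are $\beta_1,\beta_2\in\mathcal{KLS}$ such that, for every $\chi\in\mathcal S$ and $N\ge1$, some trajectory of length $N$ from $\chi$ satisfies
$$\max\{\ell(z_k),\tilde\ell(z_k)\}\le\beta_1(\|x\|,k)+\beta_2(\|H-H^s\|_1,k)\qquad(0\le k<N).$$

In [RKA] only the positive part of $H-H^s$ enters this bound, so their assumption implies ours.

By Assumption 3, $\mathbb X$ is the projection of $\mathbb Z$, so $\mathcal S$ is compact. Fix $R>0$ with $|\chi|\le R$ on $\mathcal S$. By continuity and summability, there is one $\alpha\in\mathcal K_\infty$ such that
$$|\ell(z)|\le\alpha(\|z\|),\qquad\tilde\ell(z)\le\alpha(\|z\|),\qquad|\lambda(x)|\le\alpha(\|x\|),\tag{4}$$
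and such that the trajectories of Assumption 3 satisfy
$$J_k(\mathbf z)\le\alpha(|\chi|),\qquad\tilde J_k(\mathbf z)\le\alpha(|\chi|)\qquad(k\le N).\tag{5}$$

Call a trajectory of length $K$ *cheap* if
$$\tilde J_K(\mathbf z)\le C:=3\alpha(R)+\rho(R)+T\max_{\mathbb Z}|\bar\lambda^\top h|.$$
By (5), the trajectories of Assumption 3 and the minimizers of $\tilde J_N$ are cheap. Optimal trajectories are cheap as well. Indeed, each of the first three terms on the right of (2) is at most $\alpha(R)$, and by (3) only a final incomplete window can make $G_N$ positive.

Let $d\ge T$ be an integer, later the one from Assumption 4, and set
$$M=(d+2)T,\qquad \sigma(K)=\rho^{-1}\!\Big(\frac{4CM}{K+1}\Big),\qquad\kappa=1+\sqrt p\,L_h.$$

**Lemma 1.** *Let Assumptions 1–3 hold. For any two cheap trajectories of length $K\ge M$, there is a multiple $k\in\mathbb I_{[T,K-d-T]}$ of $T$ such that both satisfy*
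$$\|z_j\|\le\sigma(K)\ \text{ for } j\in\mathbb I_{[k-T,\,k+d+T-1]},\qquad |\chi_k|,\,|\chi_{k+1}|\le\kappa\sigma(K).\tag{6}$$
*Moreover, a cheap trajectory of any length $K\ge0$ has $|\chi_j|\le\kappa\sigma(K)$ for some $j\in\mathbb I_{[0,K]}$.*

*Proof.* The horizon contains $\lfloor K/M\rfloor\ge(K+1)/(2M)$ blocks $\mathbb I_{[iM,(i+1)M-1]}$. The two rotated costs add up to at most $2C$, so on some block they add up to at most $4CM/(K+1)$. On this block, $\|z_j\|\le\sigma(K)$ for both trajectories. Take $k=iM+T$. The bounds on the extended states follow from $\|h(z)-h_s\|_1\le\sqrt pL_h\|z\|$.

The last claim follows from (6) if $K\ge M$. If $K<M$, it holds because $\sigma(K)\ge R$. ∎

We call such a $k$ a *turnpike time*. The two trajectories may coincide.

## 4. Local bound on the value function

At a turnpike time, local controllability lets us join the rest of a trajectory from any nearby state.

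**Assumption 4.** There are $r_c>0$, an integer $d\ge T$ and $\gamma\in\mathcal K_\infty$ with the following property. Let $0<r\le r_c$, let $\chi'\in\mathcal S$ satisfy $|\chi'|\le r$, and let $\mathbf z$ be a trajectory of length at least $d+T$ with
$$\|x_d\|+\max_{d\le j\le d+T-2}\|h(z_j)-h_s\|_1\le r.$$
Then there is a trajectory $\mathbf z'$ of the same length from $\chi'$ with $\|z_j'\|\le\gamma(r)$ for $j<d$ and $z'_j=z_j$ for $j\ge d$.

This is implied by [RKA, Ass. 4]. In their notation, take the steady-state as the reference trajectory, $r_c=\min\{\delta_c,E_h\}$ and $\gamma=\gamma_x+\gamma_u$.

Choose $N_0\ge M$ with $\kappa\sigma(N_0)\le r_c$, and define $\eta\in\mathcal L_{\mathbb N}$ by
$$\eta(N)=d\,\alpha\big(\gamma(\kappa\sigma(N))\big)+d\,\alpha(\sigma(N)).$$

**Lemma 2.** *Let Assumptions 1–4 hold and $N\ge N_0$. Let $k$ be a turnpike time of an optimal trajectory $\mathbf z$ of length $N$ from $\chi_0$. Then every $\chi'\in\mathcal S$ with $|\chi'|\le\kappa\sigma(N)$ satisfies*
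$$J^*_{N-k}(\chi')\le J_N^*(\chi_0)-J_k(\mathbf z)+\eta(N),\tag{7}$$
$$\tilde J^*_{N-k}(\chi')\le\eta(N).\tag{8}$$

*Proof.* The tail $(z_k,\dots,z_{N-1})$ costs $J_N^*(\chi_0)-J_k(\mathbf z)$. By (6), Assumption 4 applies to it with $r=\kappa\sigma(N)$. Only its first $d$ stages change, so by (4) its cost grows by at most $\eta(N)$. This proves (7). For (8), apply Assumption 4 in the same way to the trajectory that rests at $\chi_s$ for $N-k$ steps, whose rotated cost is zero. ∎

## 5. Performance guarantees

We now estimate the function
$$V_N(\chi):=J_N^*(\chi)-J_N^*(\chi_s)+\lambda(x)$$
and deduce bounds on the closed-loop cost. The next assumption is not used for stability.

**Assumption 5.** There is $\bar\psi\in\mathcal K_\infty$ such that, for all $\chi\in\mathcal S$ and $N\ge T$, a minimizer $\tilde{\mathbf z}$ of $\tilde J_N$ from $\chi$ satisfies
$$-G_k(\tilde{\mathbf z})\le\psi(\chi):=\bar\psi(\|x\|_1+\|H-H^s\|_1)\qquad(T\le k\le N).$$

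**Proposition 1.** *Let Assumptions 1–4 hold. There is a positive $\delta\in\mathcal L_{\mathbb N}$ such that, for all $N\ge1$ and $\chi\in\mathcal S$,*
$$\ell(x,\mu_N(\chi))+J_N^*(\chi^+)\le J_N^*(\chi)+\delta(N),\tag{9}$$
$$\tilde J_N^*(\chi)-\delta(N)\le V_N(\chi)\le2\alpha(|\chi|)+\delta(N).\tag{10}$$
*If Assumption 5 also holds, then*
$$V_N(\chi)\le\tilde J_N^*(\chi)+\psi(\chi)+\delta(N).\tag{11}$$

*Proof.* For the finitely many $N<N_0$, all terms are bounded on $\mathcal S$, so a large constant serves as $\delta(N)$. For $N\ge N_0$, write $\eta=\eta(N)$ and take $\delta(N)=3\eta$. At a turnpike time $k$, (4) and (6) give $|\ell(z_k)|,|\lambda(x_k)|\le\eta$.

*Part I: Inequality (9).* Let $\mathbf z$ be the chosen optimal trajectory from $\chi$, with turnpike time $k$. From $\chi^+=\chi_1$, follow $\mathbf z$ for $k$ steps and then continue optimally. By (7) with $\chi'=\chi_{k+1}$,
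$$\ell(z_0)+J_N^*(\chi^+)\le J_{k+1}(\mathbf z)+J^*_{N-k}(\chi_{k+1})\le J_N^*(\chi)+\ell(z_k)+\eta\le J_N^*(\chi)+2\eta.$$

*Part II: Lower bound.* Keep $\mathbf z$ and $k$. Resting at $\chi_s$ for $k$ steps costs nothing, so $J_N^*(\chi_s)\le J_{N-k}^*(\chi_s)$. Hence (7) with $\chi'=\chi_s$ gives $J_k(\mathbf z)+\lambda(x)\le V_N(\chi)+\eta$. Using (8) with $\chi'=\chi_k$, and then (2) and (3), we get
$$\tilde J_N^*(\chi)\le\tilde J_k(\mathbf z)+\eta\le J_k(\mathbf z)+\lambda(x)+2\eta\le V_N(\chi)+3\eta.$$

*Part III: Upper bounds.* Now let $\mathbf z$ be optimal from $\chi_s$ and let $\mathbf z'$ be any cheap trajectory from $\chi$, both of length $N$. Let $k$ be a common turnpike time. By (2) and (3), $J_k(\mathbf z)\ge\lambda(x_k)\ge-\eta$. So (7) with $\chi'=\chi_k'$ gives
$$J_N^*(\chi)\le J_k(\mathbf z')+J_{N-k}^*(\chi'_k)\le J_k(\mathbf z')+J_N^*(\chi_s)+2\eta,$$
that is,
$$V_N(\chi)\le J_k(\mathbf z')+\lambda(x)+2\eta.$$
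If $\mathbf z'$ is the trajectory of Assumption 3, then (4) and (5) give the upper bound in (10). If $\mathbf z'$ is the minimizer of Assumption 5, then (2) gives
$$J_k(\mathbf z')+\lambda(x)=\tilde J_k(\mathbf z')+\lambda(x_k')-G_k(\mathbf z')\le\tilde J_N^*(\chi)+\eta+\psi(\chi),$$
which proves (11). ∎

From here on, $\mathbf z$ and $\chi_k$ denote the closed loop under $\mu_N$.

**Theorem 1.** *Let Assumptions 1–4 hold. For all $N,K\ge1$ and $\chi_0\in\mathcal S$,*
$$J_K(\mathbf z)\le J_N^*(\chi_0)-J_N^*(\chi_K)+K\delta(N),\tag{12}$$
$$\tilde J_K(\mathbf z)\le2\alpha(|\chi_0|)+(K+2)\delta(N)+G_K(\mathbf z).\tag{13}$$
*If Assumption 5 also holds, then*
$$\tilde J_K(\mathbf z)\le\tilde J_N^*(\chi_0)-\tilde J_N^*(\chi_K)+\psi(\chi_0)+(K+2)\delta(N)+G_K(\mathbf z).\tag{14}$$

*Proof.* Summing (9) gives (12). By (2), this is equivalent to
$$\tilde J_K(\mathbf z)\le V_N(\chi_0)-V_N(\chi_K)+K\delta(N)+G_K(\mathbf z).$$
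By (10), $V_N(\chi_K)\ge\tilde J_N^*(\chi_K)-\delta(N)\ge-\delta(N)$. Bounding $V_N(\chi_0)$ by (10) gives (13), and bounding it by (11) gives (14). ∎

## 6. Stability results

Stability will follow from (13), and the Lyapunov decrease from (14) with $K=T$. The latter needs one more condition.

**Assumption 6.** There are $a,\omega>0$ with $\rho(r)\ge ar^\omega$ for $0\le r\le\max_{\mathbb Z}\|z\|$. Moreover, with $A=a(n+m)^{-\omega/2}$,
$$\psi(\chi)\le\frac A2\Big(\|x\|_1^\omega+\frac{\|H-H^s\|_1^\omega}{L(T-1)}\Big)\qquad(\chi\in\mathcal S),\tag{15}$$
where $L>0$ is a constant such that
$$\|h(z)-h_s\|_1^\omega\le L\|z\|_1^\omega\qquad(z\in\mathbb Z).\tag{16}$$

**Remark 1.** In [RKA], (15) is stated with $L=L_h$ and is strict for $\chi\ne\chi_s$. Part II of the proof of their Theorem 4 then uses (16) with $L=L_h$, attributing it to Lipschitz continuity. In general, Lipschitz continuity gives (16) with $L=(\sqrt pL_h)^\omega$ rather than $L_h$. Assumption 6 thus covers every case in which that step is valid. Section 7 shows that (16) cannot be omitted.

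**Theorem 2.** *Let Assumptions 1–4 hold.*

*(i) The steady-state $\chi_s$ is practically asymptotically stable on $\mathcal S$. That is, there are $\beta\in\mathcal{KL}$ and $\epsilon\in\mathcal L_{\mathbb N}$ such that, for all $N\ge1$, $\chi_0\in\mathcal S$ and $k\ge0$,*
$$|\chi_k|\le\max\{\beta(|\chi_0|,k),\ \epsilon(N)\}.\tag{17}$$

*(ii) If Assumptions 5 and 6 also hold, then there are $c>0$, $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ and $\delta_1,\delta_2\in\mathcal L_{\mathbb N}$ such that*
$$W(\chi_0):=\sum_{j=0}^{T-1}\hat W(\chi_j),\qquad\hat W(\chi):=\tilde J_N^*(\chi)+c\sum_{i=1}^{T-1}i\,\|H_i-h_s\|_1^\omega$$
*satisfies, for all $N\ge1$ and $\chi\in\mathcal S$,*
$$\alpha_1(|\chi|)\le W(\chi)\le\alpha_2(|\chi|)+\delta_1(N),\tag{18}$$
$$W(\chi^+)\le W(\chi)-\alpha_3(|\chi|)+\delta_2(N).\tag{19}$$

The statement in [RKA] has a threshold $N>N_6$ and error terms evaluated at $N-N_6$. That form follows because the error terms are nonincreasing.

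*Proof. Part I: Stability on long windows.* Put
$$K_N=\lfloor\delta(N)^{-1/2}\rfloor,\qquad\theta_N=\delta(N)^{1/2}+(T+2)\delta(N).$$
Then $K_N\to\infty$ and $\theta_N\to0$ monotonically. We may assume $\theta_N\le\alpha(R)$, since for the finitely many other $N$, (17) holds with any $\epsilon(N)\ge R$.

Let $k\le K_N$, and apply (13) with the multiple $K$ of $T$ in $\mathbb I_{[k+1,k+T]}$. By (3) and $\tilde\ell\ge0$,
$$\sum_{j=0}^k\tilde\ell(z_j)\le2\alpha(|\chi_0|)+\theta_N\le C.$$
Each column of $H(k)$ is a column of $H(0)$ or equals $h(z_j)$ for some $j<k$. Therefore
$$|\chi_k|\le|\chi_0|+\kappa\rho^{-1}\big(2\alpha(|\chi_0|)+\theta_N\big).$$
The closed loop is time-invariant, so both estimates hold from any starting time. Thus every closed-loop segment of length at most $K_N$ is cheap, and
$$|\chi_k|\le\varphi\big(\max\{|\chi_j|,\theta_N\}\big)\qquad(0\le k-j\le K_N),\tag{20}$$
where $\varphi(r):=r+\kappa\rho^{-1}(2\alpha(r)+r)$ is of class $\mathcal K_\infty$.

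*Part II: Assertion (i).* If $k>K_N$, apply the last claim of Lemma 1 to the preceding $K_N$ steps. It gives $j\in\mathbb I_{[k-K_N,k]}$ with $|\chi_j|\le\kappa\sigma(K_N)$. By (20),
$$|\chi_k|\le\epsilon(N):=\varphi\big(\max\{\kappa\sigma(K_N),\theta_N\}\big).$$
If $k\le K_N$, the same claim applied to the first $k$ steps gives
$$\min_{0\le j\le k}|\chi_j|\le\min\{|\chi_0|,\kappa\sigma(k)\}\le\sqrt{\kappa\sigma(k)|\chi_0|}.$$
Now (20) yields (17) with $\beta(r,k):=\varphi\big(\sqrt{\kappa\sigma(k)r}\big)$.

*Part III: Assertion (ii).* Take $c=A/(L(T-1))$, and let $P(H)=c\sum_i i\|H_i-h_s\|_1^\omega$, so that $\hat W=\tilde J_N^*+P$. Since $\|z\|_1\le\sqrt{n+m}\,\|z\|$, we have $\tilde\ell(z)\ge A\|z\|_1^\omega$. Hence (15) gives
$$\tilde\ell(x,u)+P(H)\ge2\psi(\chi)\qquad\text{for all }(x,u)\in\mathbb Z,\ H\in\mathbb H.\tag{21}$$
Also $H(T)=[h(z_1),\dots,h(z_{T-1})]$, so (16) and the choice of $c$ give
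$$P(H(T))\le\sum_{j=1}^{T-1}\tilde\ell(z_j).$$
Add this to (14) with $K=T$, and use (3) and (21):
$$
\begin{aligned}
W(\chi_1)-W(\chi_0)&=\hat W(\chi_T)-\hat W(\chi_0)\\
&\le\psi(\chi_0)-\tilde\ell(z_0)-P(H(0))+(T+2)\delta(N)\\
&\le-\psi(\chi_0)+(T+2)\delta(N).
\end{aligned}
$$
As $\psi(\chi)\ge\bar\psi(|\chi|)$, this is (19) with $\alpha_3=\bar\psi$ and $\delta_2=(T+2)\delta$.

By (21), $W\ge\hat W\ge2\psi$, so we can take $\alpha_1=2\bar\psi$. By (5), $\hat W(\chi)\le\hat\alpha(|\chi|)$ with $\hat\alpha(r)=\alpha(r)+cT^2r^\omega$. Together with (17), this gives the upper bound in (18), with $\alpha_2(r)=T\hat\alpha(\beta(r,0))$ and $\delta_1(N)=T\hat\alpha(\epsilon(N))$. ∎

**Remark 2.** Assumptions 5 and 6 are restrictive, so it matters that (i) avoids them. Suppose that $\bar\lambda_i>0$ and that $h_i$ is positive somewhere on $\mathbb Z$. Start from $\chi_s$ with a small $s>0$ added to the $i$-th entry of the last column of $H^s$. The constraints (1) at times $T-2$ and $2T-2$ give $-G_{2T-1}\ge\bar\lambda_is$. The two assumptions then require $s=O(s^\omega)$ as $s\to0$, and hence $\omega\le1$. This rules out any $\tilde\ell$ that is differentiable at a steady-state in the interior of $\mathbb Z$.

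## 7. Example

We show that (19) can fail if (15) holds with $L=L_h$ but (16) is not required. Let $T=2$, $n=m=1$, $p=2$, $q=2000$ and $\mathbb X=[-\frac12,\frac12]\cup\{1,2,3\}$. The set $\mathbb Z$ consists of the following pairs.

| $z$ | $(x,0)$, $\lvert x\rvert\le\frac12$ | $(1,0)$ | $(1,1)$ | $(1,2)$ | $(2,0)$ | $(3,0)$ |
|---|---|---|---|---|---|---|
| $f$ | $0$ | $0$ | $0$ | $2$ | $3$ | $0$ |
| $\ell$ | $x^2$ | $1$ | $8$ | $3$ | $1$ | $3$ |
| $h_1$ | $-2q$ | $q$ | $-2q$ | $-2q$ | $-4q$ | $-2q$ |
| $h_2$ | $0$ | $0$ | $-6$ | $0$ | $0$ | $0$ |
| $\tilde\ell$ | $x^2$ | $1$ | $2$ | $3$ | $1$ | $3$ |

Here $\mathbb H=[-4q,q]\times[-6,0]$. The average constraint can exclude only the pair $(1,0)$. It does so exactly when the first entry of $H$ exceeds $-q$, and then $\|H-H^s\|_1>q$. All minimizers are unique.

*Assumptions:* The assumptions of [RKA] hold as printed there.

- Assumption 1 holds with $L_h=6q$.
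- Assumption 2 holds with $\lambda=0$, $\bar\lambda=(0,1)^\top$ and $\rho(r)=r^2/4$.
- Every trajectory reaches $x=0$ within three steps, so Assumption 3 holds with $\beta_1(r,k)=32r\,2^{-k}$ and any $\beta_2$.
- For $|x|\le\frac12$, the only input is $0$. It is always admissible and leads to $0$, which is the only value of $f$ in this interval. This gives Assumption 4, also in the form of [RKA], with $d=2$, $\delta_c=\frac12$, $E_h=1$ and $\gamma_x=\gamma_u=\mathrm{id}$.
- The rotated minimizer uses $(1,1)$ only in its first step, and only if $(1,0)$ is excluded. So Assumption 5 holds with $\bar\psi(r)=6r^2/q^2$.
- With $a=\frac14$, $\omega=2$ and $L=L_h$, inequality (15) holds strictly for $\chi\ne\chi_s$, because $12/q^2<1/(96q)$.

*Closed loop:* Start at $x_0=1$ and $H(0)=0$, so that $(1,0)$ is excluded. For every $N$, the controller prefers the route $1\to2\to3\to0$, which costs at most $7$, to the pair $(1,1)$, which costs $8$. Thus $x_2=3$ and $H(2)=(-4q,0)^\top$.

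Both $H(0)$ and $H(2)$ are at distance $2q$ from $H^s$, while $\tilde J_N^*(\chi_0)=2$ and $\tilde J_N^*(\chi_2)=3$. Therefore
$$W(\chi_1)-W(\chi_0)=\hat W(\chi_2)-\hat W(\chi_0)=1$$
for every $c$ and every $N$. This contradicts (19) for large $N$. The stability assertion, Theorem 2(i), still applies.

## 8. Conclusion

Under compactness, continuity, strict dissipativity and the two controllability conditions, one block near the steady-state suffices to bound the closed-loop cost. Applying the same block argument to the closed loop gives practical asymptotic stability. Under Assumption 5 and the corrected Assumption 6, the decrease of the Lyapunov function of [RKA] follows from the $T$-step case of the performance bound.

## References

Ahmadi, A.A. and Parrilo, P.A. (2008). Non-monotonic Lyapunov functions for stability of discrete time nonlinear and switched systems. *Proc. 47th IEEE Conference on Decision and Control*.

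Angeli, D., Amrit, R., and Rawlings, J.B. (2012). On average performance and stability of economic model predictive control. *IEEE Transactions on Automatic Control*, 57(7).

Grüne, L. (2013). Economic receding horizon control without terminal constraints. *Automatica*, 49(3).

Grüne, L. and Stieler, M. (2014). Asymptotic stability and transient optimality of economic MPC without terminal conditions. *Journal of Process Control*, 24(8).

Müller, M.A., Angeli, D., and Allgöwer, F. (2014). Transient average constraints in economic model predictive control. *Automatica*, 50(11).

[RKA] Rosenfelder, M., Köhler, J., and Allgöwer, F. (2020). Stability and performance in transient average constrained economic MPC without terminal constraints. arXiv:1911.03210.

Schwenkel, L., Hadorn, A., Müller, M.A., and Allgöwer, F. (2022). Linearly discounted economic MPC without terminal conditions for periodic optimal operation. arXiv:2205.03118.

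Teel, A.R., Nešić, D., Loría, A., and Panteley, E. (2010). Summability characterizations of uniform exponential and asymptotic stability of sets for difference inclusions. *Journal of Difference Equations and Applications*.
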